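# Almost Everywhere Differentiability of Mappings of Type (P) on $\ell_p^n$: The Sharp Threshold $p=3$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Taiwo, Jolaoso and Mewomo (J Sci Comput 86:12, 2021) treated split common fixed point problems for mappings of type (P) defined through the generalized duality mapping $J_p$. In Euclidean spaces these mappings are nonexpansive, hence differentiable almost everywhere. We determine how much of this regularity survives for everywhere defined mappings of type (P) on $\ell_p^n$, where $n\ge2$, $1<p<\infty$ and $p\ne2$. They are all differentiable almost everywhere if and only if $p\le3$. For $p>3$ they are Hölder of order $2/(p-1)$ at almost every point, and this order is best possible. They all belong to $W^{1,r}_{\rm loc}$, $1\le r<\infty$, if and only if $p<3$ and $r<2/|p-2|$. For $p\ge3$ they need not have locally bounded variation. When $n\ge3$, all the counterexamples are metric projections onto compact convex sets. In a general finite-dimensional $p$-uniformly convex and uniformly smooth space, the order $2/p$ holds almost everywhere, and for $p>2$ it cannot be improved in dimension three.

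**Keywords** Mapping of type (P) · Metric projection · Metric resolvent · Almost everywhere differentiability · Sobolev regularity

**Mathematics Subject Classification** 47H09 · 47H05 · 41A65 · 46B20 · 46E35

## 1 Introduction

Let $E$ be a smooth real Banach space, let $1<p<\infty$, and let $J_p$ be the gradient of $\frac1p\|\cdot\|^p$. A mapping $U:E\to E$ is of *type (P)* if
$$\langle J_p(x-Ux)-J_p(y-Uy),\,Ux-Uy\rangle\ge0\qquad\forall\,x,y\in E.\tag{1.1}$$
Metric projections onto closed convex sets and metric resolvents of maximal monotone operators are the main examples. In a Hilbert space with $p=2$, condition (1.1) is firm nonexpansiveness.

In 2009, Aoyama et al. [2] studied (1.1) with $p=2$ and established its continuity properties. In 2021, Taiwo et al. [16] passed to $J_p$ in $p$-uniformly convex and uniformly smooth spaces. They showed that two Hilbert space properties persist: the fixed point set is closed and convex, and $I-U$ is demiclosed at zero. They then used these facts to solve the split common fixed point problem of Censor and Segal [6] in that setting. They also treat the metric projection as nonexpansive, which it need not be (see Remark 4.2). This leads to the following question: *how much of the regularity of firmly nonexpansive mappings can be added to their list?*

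Estimates valid at every point are well understood. Holmes and Kripke [10] examined projections onto subspaces. Björnestål [5] bounded the modulus of continuity of such projections through the moduli of convexity and smoothness, which gives the local Hölder order $2/p$ in $L_p$ for $p>2$. Alber [1] treated convex sets, and Bačák and Kohlenbach [4] treated proximal mappings.

Differentiability at every point fails even in Euclidean spaces, as Kruskal [12] showed. Asplund [3] proved that Euclidean projections onto arbitrary closed sets are differentiable almost everywhere. Zajíček [18] extended this to certain other finite-dimensional norms, and Kolasiński and Santilli [11] analysed the differentiability points for $C^2$ norms of positive curvature. For $p\neq2$, the norm of $\ell_p^n$ violates the last condition on the coordinate hyperplanes.

Motivated by these works, we answer the question for $\ell_p^n$, $n\ge2$. The table lists what holds for *every* mapping of type (P).

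| Range of $p$ | At almost every point | $W^{1,r}_{\rm loc}$, $1\le r<\infty$ |
|---|---|---|
| $1<p<3$, $p\ne2$ | differentiable | exactly for $r<2/\lvert p-2\rvert$ |
| $p=3$ | differentiable | for no $r$; $BV_{\rm loc}$ also fails |
| $p>3$ | Hölder of order $2/(p-1)$, and no better | for no $r$; $BV_{\rm loc}$ also fails |

For instance, the projection onto a convex body in $\ell_4^3$ can fail to be differentiable on a set of positive volume, although the norm is real analytic away from the origin. The exponent $p=3$ of the non-Hilbertian experiment in [16, Example 5.4] is exactly the critical one. We are not aware of earlier work identifying these thresholds. We also show that, under the hypotheses of [16] alone, the threshold for differentiability in finite dimensions drops from $3$ to $2$.

Sect. 2 collects the tools. Sect. 3 contains the estimates and the constructions proving their sharpness. Sect. 4 compares the two resolvents used for split monotone inclusions. Sect. 5 gives a numerical illustration and discusses the dimension, and Sect. 6 concludes.

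## 2 Preliminaries

Throughout, $\frac1p+\frac1q=1$. We write $|\cdot|$ for the Euclidean norm and $e_i$ for the coordinate vectors. "Almost every" (a.e.) refers to Lebesgue measure, and "differentiable" means Fréchet differentiable. The symbols $\lesssim$ and $\asymp$ hide positive constants that do not depend on the running index or variables.

**Definition 2.1** A mapping $U$ is *$\alpha$-Hölder at $x$* if
$$\limsup_{y\to x}\frac{\|Uy-Ux\|}{\|y-x\|^\alpha}<\infty .$$

**Example 2.2** Let $\varphi_p(s)=|s|^{p-1}\operatorname{sgn}s$. On $\ell_p^n$, the mapping $J_p$ applies $\varphi_p$ to each coordinate, and its inverse $J_q$ applies $\varphi_q$. On this space we always use (1.1) with the exponent $p$ of the space. For $p\ge2$ this is the definition in [16].

**Example 2.3** Let $E$ be smooth, strictly convex and reflexive, and let $C$ be nonempty, closed and convex. Then $y=P_Cx$ exactly when
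$$y\in C\quad\text{and}\quad\langle J_p(x-y),z-y\rangle\le0\quad\forall z\in C.\tag{2.1}$$
For a proper, convex, lower semicontinuous $f$, let $R_fx$ be the minimizer of $f+\frac1p\|x-\cdot\|^p$. Then
$$y=R_fx\iff J_p(x-y)\in\partial f(y).\tag{2.2}$$
It follows that $P_C$ and $R_f$ are of type (P).

A space is *$p$-uniformly convex* if its modulus of convexity satisfies $\delta_E(\varepsilon)\ge c\varepsilon^p$ for some $c>0$. It is *$q$-uniformly smooth* if its modulus of smoothness satisfies $\rho_E(t)\le ct^q$. We need four classical results.

**Lemma 2.4** [13,17] *Let $p\ge2$. A Banach space is $p$-uniformly convex if and only if its dual is $q$-uniformly smooth. If such a space is smooth, there is $\tau>0$ with $\langle J_px-J_py,x-y\rangle\ge\tau\|x-y\|^p$ for all $x,y$.*

**Lemma 2.5** (Rademacher–Stepanov [7, 3.1.9]) *A mapping $\mathbb R^n\to\mathbb R^m$ is differentiable at almost every point at which it is $1$-Hölder.*

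**Lemma 2.6** (Mignot [14]) *A continuous monotone mapping $\mathbb R^n\to\mathbb R^n$ is differentiable a.e.*

**Lemma 2.7** (Hardy [9]) *For $0<\alpha<1$, the function $W(\theta)=\sum_{k\ge0}3^{-k\alpha}\cos(3^k\theta)$ is uniformly $\alpha$-Hölder, and $W(\theta+h)-W(\theta)=o(|h|^\alpha)$ holds at no $\theta$.*

## 3 Main Results

Given $U:E\to E$ of type (P), we put
$$D=I-U,\qquad G=J_pD.$$
On $\ell_p^n$ their coordinates are denoted by $d_i$ and $g_i=\varphi_p(d_i)$.

**Lemma 3.1** *The mappings $D$ and $G$ are bounded on bounded sets, and*
$$0\le\langle Gx-Gy,Dx-Dy\rangle\le\langle Gx-Gy,x-y\rangle\qquad\forall\,x,y\in E.\tag{3.1}$$

*Proof* The first inequality is the monotonicity of $J_p$, and the second is (1.1). With $y=0$, $a=\|Dx\|$ and $b=\|D0\|$, the second gives
$$(a^{p-1}-b^{p-1})(a-b)\le(a^{p-1}+b^{p-1})\|x\|.$$
Thus $a$ stays bounded when $\|x\|$ does. ∎

**Lemma 3.2** *Let $U$ be of type (P) on $\ell_p^n$.*

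1. *On each line parallel to $e_i$, the function $d_i$ is nondecreasing and $1$-Lipschitz.*
2. *For each bounded set there is $L>0$ such that, for $x,y$ in that set,*
$$|Gx-Gy|^2\le L\langle Gx-Gy,x-y\rangle\quad\text{if }p\ge2,\tag{3.2}$$
$$|Dx-Dy|^2\le L\langle Gx-Gy,x-y\rangle\quad\text{if }p\le2.\tag{3.3}$$

*In particular, $D$ and $G$ are continuous, and $G$ is Lipschitz on bounded sets if $p\ge2$.*

*Proof* Write $\Delta$ for the increment between two points. The middle term of (3.1) is $\sum_j\Delta g_j\Delta d_j$, and every summand is nonnegative.

(1) For the increment from $x$ to $x+he_i$ with $h>0$, we get $0\le\Delta g_i\Delta d_i\le h\Delta g_i$. Since $\Delta g_i$ and $\Delta d_i$ have the same sign, $0\le\Delta d_i\le h$.

(2) If $p\ge2$, then $\varphi_p$ is Lipschitz on bounded intervals, so $(\Delta g_j)^2\le L\Delta g_j\Delta d_j$. If $p\le2$, the same property of $\varphi_q$ gives $(\Delta d_j)^2\le L\Delta g_j\Delta d_j$. Now sum over $j$ and use (3.1). ∎

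We begin with the two positive results.

**Theorem 3.3** *Let $U$ be of type (P) on $\ell_p^n$. If $1<p\le3$, then $U$ is differentiable a.e. If $p>3$, then $U$ is $\frac2{p-1}$-Hölder at almost every point.*

*Proof* Let $p\le2$. By (3.1) and Lemma 2.6, $G$ is differentiable a.e. At such points $D$ is $1$-Hölder by (3.3), so Lemma 2.5 applies.

Let $p>2$, and consider the Borel sets
$$N_i=\{g_i=0\}\setminus\bigcup_{m\ge1}\{x:\ g_i(x+e_i/m)=g_i(x-e_i/m)=0\}.$$
On a line parallel to $e_i$, the zeros of $g_i$ form an interval by Lemma 3.2(1). Only its endpoints can belong to $N_i$. Hence $N_i$ is null by Fubini's theorem.

Fix $x\notin N_1\cup\dots\cup N_n$ and an index $i$. If $g_i(x)\ne0$, then $d_i=\varphi_q(g_i)$ is Lipschitz near $x$.

If $g_i(x)=0$, there is $t>0$ with $g_i(x\pm te_i)=0$. The right side of (3.2) then vanishes for the pairs $x,\ x\pm te_i$, so $G(x\pm te_i)=Gx$. Monotonicity of $G$ between $y$ and $x\pm te_i$ yields
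$$0\le\langle Gy-Gx,y-x\rangle\mp t\,g_i(y).$$
For $y$ near $x$ we therefore have $t|g_i(y)|\le L|y-x|^2$, that is,
$$|d_i(y)-d_i(x)|\le(L/t)^{1/(p-1)}|y-x|^{2/(p-1)}.$$
Thus $U$ is $\min\{1,\frac2{p-1}\}$-Hölder at $x$. For $p\le3$, Lemma 2.5 completes the proof. ∎

**Theorem 3.4** *Let $1<p<3$ and $p\ne2$. Every mapping of type (P) on $\ell_p^n$ belongs to $W^{1,r}_{\rm loc}$ for $1\le r<2/|p-2|$.*

*Proof* Since $2/|p-2|>2$, we may assume $r\ge2$. Put $\beta=r|p-2|/2<1$. If $u$ is nondecreasing and $1$-Lipschitz on an interval and $|u|\le M$, then
$$\int_{\{u\ne0\}}|u|^{-\beta}(u')^{r/2}\le\int_{\{u\ne0\}}|u|^{-\beta}u'\le\int_{-M}^M|s|^{-\beta}\,ds<\infty.\tag{3.4}$$
Fix an open cube $Z$ with edges parallel to the axes.

*Case $p>2$.* Let $B$ be the derivative of $G$ at a point of $Z$ where it exists. By (3.2), $|Bv|^2\le L\langle Bv,v\rangle$ for all $v$. This says that $I-\frac2LB$ is a Euclidean contraction, so the same inequality holds for $B^{\mathsf T}$. Taking $v=e_i$ gives
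$$|\nabla g_i|^2\le L\,\partial_ig_i\quad\text{a.e. in }Z.$$
On the open set $\{d_i\ne0\}$, the function $d_i$ is locally Lipschitz and $\nabla g_i=(p-1)|d_i|^{p-2}\nabla d_i$. Hence, a.e. in $Z\cap\{d_i\ne0\}$,
$$|\nabla d_i|^r\le L^{r/2}|d_i|^{-\beta}(\partial_id_i)^{r/2}.$$
By Lemma 3.2(1), (3.4) and Fubini's theorem, the right side is integrable over that set.

For $\varepsilon>0$, the truncation $d_i^\varepsilon=(|d_i|-\varepsilon)_+\operatorname{sgn}d_i$ is a Lipschitz function of $g_i$, so it is Lipschitz on $Z$. Its gradient vanishes where $d_i=0$ and is bounded by $|\nabla d_i|$ a.e. elsewhere. The truncations are thus bounded in $W^{1,r}(Z)$. They converge uniformly to $d_i$, so $d_i\in W^{1,r}(Z)$.

*Case $p<2$.* On a line parallel to $e_j$, the function $g_j$ is continuous and nondecreasing, and it is locally Lipschitz outside its interval of zeros. It is therefore locally absolutely continuous. Its derivative is $(p-1)|d_j|^{p-2}\partial_jd_j$ a.e. outside that interval and zero inside. By (3.4), $(\partial_jg_j)^{r/2}$ is locally integrable on $\mathbb R^n$.

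For $x\in Z$ and $0<h<1$, (3.3) and Jensen's inequality give
$$\Big|\frac{D(x+he_j)-Dx}{h}\Big|^r\le\frac{L^{r/2}}h\int_0^h\big(\partial_jg_j(x+se_j)\big)^{r/2}ds.$$
The difference quotients of $D$ are thus bounded in $L^r(Z)$, and $D\in W^{1,r}(Z)$. ∎

We turn to sharpness. Let $S=[1,4]\times[-2,2]$ and let $f:S\to\mathbb R$ be convex and continuous. Extend $f$ by $+\infty$ and set
$$C_f=\{(y,z)\in S\times\mathbb R:\ f(y)\le z\le1+\max\nolimits_Sf\}.$$
This is a compact convex set with nonempty interior. We consider $R_f$ on $\ell_p^2$ and $P_{C_f}$ on $\ell_p^3$. Subscripts on $f$ denote partial derivatives.

**Lemma 3.5** *Suppose that $f$ is differentiable at $y\in\operatorname{int}S$, and put $v(y)=J_q\nabla f(y)$. Then, for $t\ge0$,*
$$R_f\big(y+v(y)\big)=y,\qquad P_{C_f}\big(y+tv(y),\,f(y)-t\big)=\big(y,f(y)\big).$$

*Proof* The first identity is (2.2). For the second, note that $J_p(tv(y),-t)=t^{p-1}(\nabla f(y),-1)$. Every $(y',z')\in C_f$ satisfies
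$$\langle\nabla f(y),y'-y\rangle-(z'-f(y))\le f(y')-z'\le0,$$
so (2.1) applies. ∎

The next construction rests on the inequality $(w')^2\lesssim w$, familiar from Glaeser's work [8] on square roots. It keeps $f$ convex, while the $(p-1)$th root of $w$ becomes irregular once $p-1>2$.

**Theorem 3.6** *Let $p>3$. There is a continuous convex $f$ on $S$ such that each of $R_f$ and $P_{C_f}$ has the following property: at every point of some compact set of positive measure, it is not $\alpha$-Hölder for any $\alpha>2/(p-1)$. In particular, it is not differentiable at these points.*

*Proof* Start with $[2,3]$. At stage $k\ge1$, remove from each of the $2^{k-1}$ remaining closed intervals the concentric open interval of length
$$\rho_k=\frac{2^{-k}}{k(k+1)}.$$
The total length removed is $1/2$. Before stage $k$ the intervals have length between $2^{-k}$ and $2^{1-k}$, and the limiting compact set $K$ has measure $1/2$.

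On each removed interval $(c,c+\rho)$ put
$$w(s)=\frac{\rho^2}{\pi^2}\sin^2\frac{\pi(s-c)}\rho,$$
and put $w=0$ elsewhere. The functions obtained after finitely many stages have $2$-Lipschitz derivatives and converge to $w$ in $C^1$. Hence $w\in C^{1,1}(\mathbb R)$, $|w''|\le2$ a.e., and $(w')^2\le4w$. Define
$$f(y)=y_1^2+\eta(y_2)w(y_1),\qquad\eta(s)=\tfrac14e^{s-2}.$$
On $S$ we have $0<\eta\le\frac14$, and so, a.e.,
$$f_{11}\ge\tfrac32,\qquad f_{22}=\eta w\ge0,\qquad f_{12}^2=\eta^2(w')^2\le f_{22}.$$
Thus $f$ is a $C^{1,1}$ function with positive semidefinite Hessian a.e., and it is convex.

Fix $(a,b,t)\in K\times[0,1]\times[\frac12,1]$, and let
$$x=\big(a+t(2a)^{q-1},\ b,\ a^2-t\big).\tag{3.5}$$
Since $w(a)=w'(a)=0$, Lemma 3.5 gives $P_{C_f}x=(a,b,a^2)$.

Let $m_k$ be the midpoint of the interval that contains $a$ before stage $k$. Then $|m_k-a|\le2^{-k}$, $w(m_k)=\rho_k^2/\pi^2$ and $w'(m_k)=0$. Consequently,
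$$v(m_k,s)=\Big((2m_k)^{q-1},\ \big(\eta(s)\rho_k^2/\pi^2\big)^{q-1}\Big).$$
The second coordinate lies in $(0,1)$. By the intermediate value theorem there is $b_k\in[b-1,b]$ with $b_k+tv_2(m_k,b_k)=b$. Put
$$x^k=\big(m_k+t(2m_k)^{q-1},\ b,\ f(m_k,b_k)-t\big).$$
By Lemma 3.5, the second coordinate of $P_{C_f}x^k$ is $b_k$. Therefore
$$\|x^k-x\|\lesssim2^{-k},\qquad\|P_{C_f}x^k-P_{C_f}x\|\ge tv_2(m_k,b_k)\gtrsim\Big(\frac{2^{-k}}{k(k+1)}\Big)^{2/(p-1)}.\tag{3.6}$$
This excludes every order $\alpha>2/(p-1)$ at $x$.

The Jacobian determinant of (3.5) with respect to $(a,b,t)$ is
$$-1-2t(q-1)(2a)^{q-2}-(2a)^q\ne0.$$
So (3.5) is a local diffeomorphism, and the points $x$ form a compact set of positive measure. For $R_f$, take $t=1$ and delete the third coordinate throughout. ∎

**Theorem 3.7** *Let $1<p<\infty$ and $p\ne2$. There is a continuous convex $f$ on $S$ such that neither $R_f$ nor $P_{C_f}$ belongs to $W^{1,2/|p-2|}_{\rm loc}$ if $p<3$, and neither belongs to $BV_{\rm loc}$ if $p\ge3$.*

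*Proof* *Step 1: the function.* For $k\ge1$, choose
$$\begin{aligned}&r=\frac2{|p-2|}=\frac{2(q-1)}{|q-2|},&&h_k=(2^{q-1}-1)2^{-k(q-1)}&&\text{if }p<3,\\&r=1,&&h_k=\frac1{k(k+1)}&&\text{if }p\ge3.\end{aligned}$$
In both cases $\sum h_k=1$ and $h_k\gtrsim2^{-k(q-1)}$. Put
$$s_k=\sum_{j\ge k}h_j,\qquad I_k=(s_{k+1},s_k),\qquad\kappa_k=2^{-k}/h_k,\qquad\omega_k=(2^{-k}h_k)^{-1/2}\ge1.$$
Let $\psi_k\in C^{1,1}(\mathbb R)$ vanish on $(-\infty,0]$ and satisfy $\psi_k''=\kappa_k\mathbf 1_{I_k}$. Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $|\chi|,|\chi'|,|\chi''|\le\frac12$, and define
$$f(y)=y_1^2+\sum_{k\ge1}\Big[\psi_k(y_2)+\omega_k^{-2}\chi\Big(\frac{y_2-s_{k+1}}{h_k}\Big)\sin(\omega_ky_1)\Big].$$
The series converges uniformly on $S$. On $I_k$ we have $2^{-k}\le\sum_j\psi_j'\le2^{1-k}$. Hence, on the strip $y_2\in I_k$, the function $f$ is smooth and
$$f_1\asymp1,\qquad f_2\asymp2^{-k},\qquad\tfrac32\le f_{11}\le\tfrac52,\qquad\tfrac12\kappa_k\le f_{22}\le\tfrac32\kappa_k,\tag{3.7}$$
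$$f_{12}=\sqrt{\kappa_k}\;\chi'\Big(\frac{y_2-s_{k+1}}{h_k}\Big)\cos(\omega_ky_1).\tag{3.8}$$
In particular, the Hessian $H$ of $f$ is positive definite there. Each partial sum defining $f$ is $C^{1,1}$, with Hessian $H$ on finitely many strips and $\operatorname{diag}(2,0)$ a.e. elsewhere. The partial sums are thus convex, and so is $f$.

*Step 2: the derivative of $v$.* Let $\Omega_k=(2,3)\times I_k$ and $\Omega=\bigcup_k\Omega_k$. On $\Omega$, the mapping $v=(f_1^{q-1},f_2^{q-1})$ is smooth and bounded, with derivative
$$B=\Lambda H,\qquad\Lambda=(q-1)\operatorname{diag}(f_1^{q-2},f_2^{q-2}).$$
By (3.7), on $\Omega_k$,
$$B_{11}\asymp1,\qquad B_{22}\asymp\frac{2^{-k(q-1)}}{h_k}\lesssim1,\qquad|B_{12}|\asymp|f_{12}|,\qquad|B_{21}|\asymp2^{k(2-q)}|f_{12}|.$$
Since $\inf_{\omega\ge1}\int_2^3|\cos\omega s|^r\,ds>0$, formula (3.8) gives
$$\int_{\Omega_k}\big(|B_{12}|^r+|B_{21}|^r\big)\gtrsim h_k\kappa_k^{r/2}\big(1+2^{k(2-q)r}\big).$$
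If $p<3$, then $\kappa_k\asymp2^{k(q-2)}$, and the right side is comparable to $h_k2^{k|q-2|r/2}\asymp1$. If $p\ge3$, then $q\le\frac32$, and the right side is at least $\sqrt{h_k}\,2^{k(3/2-q)}\ge\frac1{k+1}$. In either case,
$$\int_\Omega\big(|B_{12}|^r+|B_{21}|^r\big)=\infty.\tag{3.9}$$
The matrix $B$ is similar to the positive definite matrix $\Lambda^{1/2}H\Lambda^{1/2}$, and $B_{12}B_{21}\ge0$. Thus, for $0\le t\le1$,
$$1\le\det(I+tB)\le(1+B_{11})(1+B_{22})\lesssim1.\tag{3.10}$$

*Step 3: the resolvent.* By Lemma 3.5 and (3.10), $X(y)=y+v(y)$ is a diffeomorphism of $\Omega$ onto a bounded open set, with inverse $R_f$. The off-diagonal entries of $(I+B)^{-1}$ are $-B_{12}/\det(I+B)$ and $-B_{21}/\det(I+B)$. Changing variables and using (3.9) and (3.10), we obtain $\int_{X(\Omega)}|\nabla R_f|^r=\infty$.

*Step 4: the projection.* On $\Omega\times(\frac12,1)$, let $Y(y,t)=(y+tv(y),f(y)-t)$. This mapping is injective by Lemma 3.5, and
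$$Y'=\begin{pmatrix}I+tB&v\\ \nabla f^{\mathsf T}&-1\end{pmatrix},\qquad\det Y'=-\det(I+tB)\big(1+\nabla f^{\mathsf T}(I+tB)^{-1}v\big).$$
We have $v=(p-1)\Lambda\nabla f$. Moreover, $(I+tB)^{-1}\Lambda=(\Lambda^{-1}+tH)^{-1}$ lies between $0$ and $\Lambda$ in the order of symmetric matrices. Hence
$$0\le\nabla f^{\mathsf T}(I+tB)^{-1}v\le f_1^q+f_2^q\lesssim1,$$
and $|\det Y'|\asymp1$.

So $Y$ is a diffeomorphism onto a bounded open set $O$. On $O$, the first two coordinates $P_1,P_2$ of $P_{C_f}$ agree with those of $Y^{-1}$. By Cramer's rule, at the point $Y(y,t)$,
$$\partial_2P_1=\frac{tB_{12}+v_1f_2}{\det Y'},\qquad\partial_1P_2=\frac{tB_{21}+v_2f_1}{\det Y'}.$$
The terms $v_1f_2$ and $v_2f_1$ are bounded, so (3.9) gives $\int_O|\nabla P_{C_f}|^r=\infty$.

Each of the two mappings is therefore smooth on a bounded open set on which its gradient is not in $L^r$. This excludes $W^{1,r}_{\rm loc}$, and for $r=1$ it also excludes $BV_{\rm loc}$. ∎

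**Corollary 3.8** *Let $1<p<\infty$ with $p\ne2$, and let $1\le r<\infty$. Let $\mathcal U$ be either the class of mappings of type (P) on $\ell_p^n$ with $n\ge2$, or the class of metric projections onto nonempty compact convex subsets of $\ell_p^n$ with $n\ge3$.*

1. *Every $U\in\mathcal U$ is differentiable a.e. if and only if $p\le3$.*
2. *For $p>3$, every $U\in\mathcal U$ is $\alpha$-Hölder at almost every point if and only if $\alpha\le2/(p-1)$.*
3. *$\mathcal U\subset W^{1,r}_{\rm loc}$ if and only if $p<3$ and $r<2/|p-2|$.*
4. *$\mathcal U\subset BV_{\rm loc}$ if and only if $p<3$.*

*Proof* Combine Theorems 3.3, 3.4, 3.6 and 3.7. For $n>3$, use $C_f\times[0,1]^{n-3}$, whose metric projection acts separately on the two factors. ∎

**Remark 3.9** The exceptional set in Theorem 3.6 cannot have full measure. Indeed, for $p\ge2$, every $U$ of type (P) on $\ell_p^n$ is locally Lipschitz outside the closed nowhere dense set $\bigcup_i\partial\{g_i=0\}$. However, by dilating the example about a density point and translating it, we can make the exceptional set fill any proportion less than one of a prescribed ball.

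We now return to the general spaces of [16].

**Theorem 3.10** *Let $p\ge2$.*

1. *Let $E$ be $p$-uniformly convex and uniformly smooth, and let $U:E\to E$ be of type (P). For every finite-dimensional affine subspace $V$, the restriction $U|_V$ is $\frac2p$-Hölder at almost every point of $V$. If $p=2$ and $\dim E<\infty$, then $U$ is differentiable a.e.*
2. *If $p>2$, there are a $p$-uniformly convex and uniformly smooth norm on $\mathbb R^3$ and a line $M$ such that, for every $x\notin M$,*
$$\limsup_{y\to x}\frac{\|P_My-P_Mx\|}{\|y-x\|^{2/p}}>0.$$

*Proof* (1) Lemma 2.4 and (3.1) give
$$\tau\|Dx-Dy\|^p\le\langle Gx-Gy,x-y\rangle.\tag{3.11}$$
By Lemma 3.1, $D$ is therefore continuous, and so is $G=J_pD$. Write $V=x_0+V_0$ with $V_0$ linear. The mapping $u\mapsto G(x_0+u)|_{V_0}$ from $V_0$ to $V_0^*$ is continuous and monotone, hence differentiable a.e. At a point of differentiability, the right side of (3.11) is $O(\|x-y\|^2)$ for $y\in V$. This proves the first assertion, and Lemma 2.5 gives the second.

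(2) Let $W$ be the function of Lemma 2.7 with $\alpha=2/p$. For sufficiently small $\varepsilon>0$,
$$\varepsilon^p\,|W(\sigma)-W(\theta)\cos(\sigma-\theta)|^p\le\tfrac12\sin^2(\sigma-\theta)\qquad\forall\,\sigma,\theta.\tag{3.12}$$
Indeed, $W(\theta+\pi)=-W(\theta)$, so both sides are $\pi$-periodic in $\theta$. For $|\sigma-\theta|\le\pi/2$, the inequality follows from the Hölder continuity of $W$.

Put $u_\theta=(\cos\theta,\sin\theta)$, and define norms on $\mathbb R^2\times\mathbb R$ by
$$N_\theta(\xi,z)^p=\Big(\langle\xi,u_\theta\rangle^2+\tfrac12\langle\xi,u_{\theta+\pi/2}\rangle^2\Big)^{p/2}+\varepsilon^p\big|z-W(\theta)\langle\xi,u_\theta\rangle\big|^p.$$
They are equivalent to $|\cdot|$ uniformly in $\theta$. Each summand is the $p$th power of a Euclidean seminorm, so the parallelogram law gives Clarkson's inequality
$$N_\theta\Big(\frac{x+y}2\Big)^p+N_\theta\Big(\frac{x-y}2\Big)^p\le\frac{N_\theta(x)^p+N_\theta(y)^p}2.$$
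Consequently, for some $c>0$, the norm $N=\sup_\theta N_\theta$ satisfies
$$N\Big(\frac{x+y}2\Big)^p\le\frac{N(x)^p+N(y)^p}2-cN(x-y)^p.$$
Thus $N$ is $p$-uniformly convex.

By (3.12),
$$N_\theta(u_\sigma,W(\sigma))^p\le\big(1-\tfrac12\sin^2(\sigma-\theta)\big)^{p/2}+\tfrac12\sin^2(\sigma-\theta)\le1.$$
The functional $\phi_\sigma(\xi,z)=\langle\xi,u_\sigma\rangle$ is bounded by $N_\sigma\le N$. It therefore attains its maximum over the unit ball of $N$ at $(u_\sigma,W(\sigma))$.

Let $E$ be $\mathbb R^3$ with unit ball equal to the Minkowski sum of the unit balls of $N$ and $|\cdot|$. Its dual norm is $N^*+|\cdot|$. This is a sum of two equivalent $q$-uniformly smooth norms, so it is $q$-uniformly smooth, and $E$ is $p$-uniformly convex. The dual norm is also strictly convex. Hence $E$ is smooth and, being finite-dimensional, uniformly smooth.

On the unit ball of $E$, the functional $\phi_\sigma$ attains its maximum at $x_\sigma=(2u_\sigma,W(\sigma))$. So $J_px_\sigma$ is a multiple of $\phi_\sigma$ and vanishes on $M=\mathbb Re_3$. By (2.1),
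$$P_M(\lambda u_\sigma,z)=\big(z-\tfrac\lambda2W(\sigma)\big)e_3\qquad(\lambda>0).$$
Varying $\sigma$ and applying Lemma 2.7 proves the claim. ∎

The contribution of part (2) is the exact exponent. We make no priority claim for the bare existence of irregular projections in specially constructed norms.

## 4 Application

### 4.1 Split Monotone Inclusion Problem

Given maximal monotone operators $T_1,T_2$ and a bounded linear operator $A$, this problem asks for $x$ with $0\in T_1x$ and $0\in T_2Ax$. The method of [16, Theorem 4.1] uses a Bregman resolvent and a metric resolvent,
$$\operatorname{Res}_{\lambda T_1}=(J_p+\lambda T_1)^{-1}J_p,\qquad K_\lambda=(I+\lambda J_qT_2)^{-1}.$$
Both are single-valued and everywhere defined on $\ell_p^n$. The two constructions coincide for $p=2$, but their regularity differs for large $p$.

**Theorem 4.1** *Let $p\ge2$, $n\ge2$ and $\lambda>0$, and let the operators act on $\ell_p^n$.*

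1. *$\operatorname{Res}_{\lambda T_1}$ is differentiable a.e. for every maximal monotone $T_1$.*
2. *$K_\lambda$ is differentiable a.e. for every maximal monotone $T_2$ if and only if $p\le3$.*
3. *$A^*J_p(I-K_\lambda)A$ is always Lipschitz on bounded sets.*

*Proof* (1) The mapping $(J_p+\lambda T_1)^{-1}$ is maximal monotone, single-valued and everywhere defined, hence continuous. By Lemma 2.6 it is differentiable a.e. The claim follows because $J_p$ is a diffeomorphism of the complement of the coordinate hyperplanes onto itself.

(2) We have $y=K_\lambda x$ exactly when $J_p(x-y)\in\lambda^{p-1}T_2y$. So $K_\lambda$ is of type (P), and it equals $R_f$ for $T_2=\lambda^{1-p}\partial f$. Apply Theorems 3.3 and 3.6.

(3) This follows from Lemma 3.2. ∎

**Remark 4.2** Nonexpansiveness of $P_C$ is invoked in [16, (3.19)]. By Theorem 3.7, even local Lipschitz continuity fails in $\ell_p^3$ for every $p\ne2$. That step is easily repaired, since it needs only the bound $\|P_Ct-x\|\le2\|t-x\|$ for $x\in C$.

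## 5 Examples

**Example 5.1** Take $p=5$ and the resolvent $R_f$ of Theorem 3.6. Since $a,m_k\ge2$ and $b_k\ge-1$, the estimates (3.6) become
$$\|x^k-x\|\le1.18\cdot2^{-k},\qquad\|R_fx^k-R_fx\|\ge\Big(\frac{e^{-3}}{4\pi^2}\Big)^{1/4}\rho_k^{1/2}.$$
The difference quotient is therefore at least $0.15\cdot2^{k/2}/\sqrt{k(k+1)}$ at every point of the exceptional set, whose area exceeds $1/2$. The table evaluates this bound, rounded down.

| $k$ | 10 | 20 | 30 | 40 |
|---|---|---|---|---|
| Lower bound | 0.45 | 7.4 | 161 | 3880 |

The next two examples are standard observations. They explain the restrictions on the dimension.

**Example 5.2** In dimension one, mappings of type (P) are nonexpansive by Lemma 3.2(1). In $\ell_p^2$, metric projections onto closed convex sets are $2$-Lipschitz. To see this, suppose that $P_Cx\ne P_Cx'$, and let $M$ be the line through these two points. Since $M$ is a hyperplane, $P_M$ is affine with Lipschitz constant at most $2$. The points $P_Cx$ and $P_Cx'$ are also the projections of $x$ and $x'$ onto the segment joining them. That segment thus lies between $P_Mx$ and $P_Mx'$, which proves the claim. Hence the dimensions in Corollary 3.8 are minimal.

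**Example 5.3** For $p\ne2$, the space $\ell_p$ contains an uncomplemented closed subspace $M$ [15]. Since $P_M(x+m)=P_Mx+m$ for $m\in M$, a Gâteaux derivative of $P_M$ would be a bounded linear projection onto $M$. Thus $P_M$ is nowhere Gâteaux differentiable, and the differentiability statement of Theorem 3.3 requires finite dimension.

## 6 Conclusion

We determined the almost everywhere and Sobolev regularity of mappings of type (P) on $\ell_p^n$, $n\ge2$, $p\ne2$. Differentiability almost everywhere is guaranteed exactly for $p\le3$, and beyond that the optimal Hölder order at almost every point is $2/(p-1)$. The critical Sobolev exponent is $2/|p-2|$ for $p<3$, while even bounded variation can fail for $p\ge3$. From dimension three on, metric projections onto compact convex sets already realize each limit. For general finite-dimensional $p$-uniformly convex and uniformly smooth spaces, the best order guaranteed almost everywhere is $2/p$.
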